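# Distributed Stochastic Non-Convex Optimization: Limits of Variance Reduction with Resting Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum-based variance reduction asks each of $K$ worker nodes (WNs) for two gradients of the same sample. We study how soon the second gradient must be available. The server makes at most one oracle call per time slot, and two calls to the same WN must be at least $b\le K$ slots apart. Let $N=L\Delta/\epsilon^2$, and let $Z$ be the effective noise level divided by the accuracy $\epsilon$. We assume $L$-smooth samples, unrestricted dimension, a gradient bound $G\ge\sqrt{L\Delta}$ (possibly infinite), and $N\ge Z$ with $Z$ large. We prove that every randomized algorithm needs

$$\Omega\big(N\min\{Z^2,\;Z+b^{2/3}\}\big)$$

slots to reach an $\epsilon$-stationary point. We match this bound when $b\le K^{3/4}$, and for all $b\le K$ when the WNs have identical distributions. For identical distributions and methods that call each WN at most once per pass, linear speedup therefore extends to $K\asymp(\sigma/\epsilon)^{3/2}$ WNs and no further. For finite sums, the optimal complexity $\sqrt K\epsilon^{-2}$ survives exactly up to $b\asymp K^{3/4}$, and pass-based methods need $\Omega(K^{-1/3}\epsilon^{-2})$ passes. Finally, for finite sums without a gradient bound, a budget of two calls per WN requires $\Omega(\epsilon^{-6})$ WNs, whereas five calls need only $O(\epsilon^{-14/3})$.

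## I. Introduction

In distributed stochastic optimization, a server node (SN) and $K$ worker nodes seek an approximate stationary point of

$$f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}(x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}f^{(k)}(x;\xi).\tag{1}$$

Khanduri et al. [1] solve this problem with AD-STORM and D-STORM, two distributed versions of STORM [2]. In every iteration, each WN evaluates one sample at two consecutive iterates. The algorithms use $\tilde O(K^{-1}\epsilon^{-3})$ gradients per WN, which is a linear speedup. The proof takes the number of iterations to be at least of order $K^2$, so it covers $K\lesssim\epsilon^{-1}$.

These algorithms treat the WNs evenly. An iteration can be arranged as two *passes*, each of which calls every WN once. How many WNs can any pass-based method use with linear speedup? More generally, what does variance reduction cost when a WN must rest between two calls?

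A method could change its query point after every call and remember all earlier gradients. Its difficulty is that the stored gradient of a WN becomes stale while that WN rests. We show that this staleness has an unavoidable polynomial cost.

### A. Related Work and Contributions

*1) Centralized algorithms.* Recursive and nested gradient estimators were developed in SARAH [3], SPIDER [4] and nested SVRG [5]. Arjevani et al. [6] proved that $\epsilon^{-3}$ is optimal under mean-squared smoothness when a sample can be queried at several points at once, and that $\epsilon^{-4}$ is optimal without that assumption. They also asked about the role of repeated queries. A rest period interpolates between immediate reuse of a sample and no reuse. Later lower bounds cover heavy tails [8] and noise that grows with the distance from the initial point [9]. None of these results restricts the time between two evaluations of a sample.

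*2) Distributed algorithms.* Without local noise, (1) is a finite sum. Non-convex SVRG uses $O(K+K^{2/3}\epsilon^{-2})$ gradients [10], and the optimal complexity is $K+\sqrt K\epsilon^{-2}$ [4], [11], [12]. To our knowledge, this was also the strongest lower bound available for general randomized pass-based methods. Minimum separation between participations is used in private training [13], and cyclic participation is analyzed in [14]. The graph oracle model [15] restricts which replies a query may depend on. Here every query may depend on all earlier replies.

Our contributions are as follows.

- We prove a lower bound of order $Nb^{2/3}$, up to the complexity of SGD, for all randomized algorithms with unlimited memory and communication (Theorem IV.5).
- We match it for $b\le K^{3/4}$ and for identical distributions (Theorem V.2). This gives the thresholds $\epsilon^{-3/2}$ and $K^{3/4}$ (Corollary 1).
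- We prove a polynomial separation between two and five calls per WN (Theorem VI.1).

Two gaps remain for general heterogeneous data. For $K^{3/4}<b\le K$, the upper bound has an additional term $NbK^{-1/4}$. For two calls per WN, we match the lower bound only under an extra condition, which the hard instances satisfy.

The construction uses chains of hidden random directions, as in [7], and a gate adapted from [6]. Its long blocks exploit the growth of noise with distance, as in [9]. Lemma IV.3 is a standard Gaussian conditioning argument [16]. The algorithm combines nested estimators [5] with normalized steps [4], [17]. The term $NZ$ is essentially known, and we include its short proof so that the whole bound holds for one problem class.

### B. Paper Organization

Section II defines the model. Sections III and IV construct and analyze the hard instance. Section V gives the matching algorithm, and Section VI treats small budgets per WN. Section VII concludes. The Appendix contains the derivative estimates.

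### C. Notations

We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $c,C$, with or without subscripts, denote positive universal constants. The constants in $O$, $\Omega$ and $\asymp$ are also universal.

## II. Problem Formulation

**Assumption 1 (Smoothness).** Every sample function $f^{(k)}(\cdot;\xi)$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Stochastic gradients).** Fresh samples are independent. The gradients $\nabla f^{(k)}(x;\xi)$ are unbiased for $\nabla f^{(k)}(x)$, have variance at most $\sigma^2$, and have norm at most $G$. The parameters satisfy $\max\{\sigma,\sqrt{L\Delta}\}\le G\le\infty$.

These assumptions imply those of [1]. The dimension is unrestricted. A *finite sum* is the case $\sigma=0$, $G=\infty$. *Identical data* means that all WNs have the same distribution over sample functions.

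**Definition II.1 (Stationary point).** An algorithm reaches an $\epsilon$-stationary point if its output satisfies $\mathbb E\|\nabla f(x_a)\|\le\epsilon$ on every instance of the class.

**Definition II.2 (Rest period and complexity).** In each slot, the SN either idles or calls one WN at one point. The WN returns the value and gradient of a fresh sample, or of a sample it drew earlier, as the SN chooses. Calls to the same WN must be at least $b\in[K]$ slots apart. The SN may use randomness and all earlier replies. We denote by $Q^*(b)$ the least number of slots, including idle slots, needed to reach an $\epsilon$-stationary point.

Thus $Q^*(1)$ is the usual total oracle complexity.

**Definition II.3 (Pass).** A pass calls each WN at most once. The order and the query points may be chosen adaptively within the pass. We denote by $T^*$ the least number of passes needed to reach an $\epsilon$-stationary point.

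Passes bound the calls per WN; they do not measure parallel time. Inserting $K$ idle slots after each pass, or cutting a schedule into intervals of $K$ slots, gives

$$\frac{Q^*(K)}{2K}\le T^*\le\Big\lceil \frac{Q^*(K)}K\Big\rceil.\tag{2}$$

Throughout, we set

$$N=\frac{L\Delta}{\epsilon^2},\qquad Z=\begin{cases}\max\{\sigma/\epsilon,\ \min\{G/\epsilon,\sqrt K\}\}&\text{for the general class},\\ \sigma/\epsilon&\text{for identical data}.\end{cases}$$

## III. A Hard Instance

### A. Blocks, a Register and a Mask

The objective hides a sequence of directions $\theta_0,\dots,\theta_J$. At a stationary point, each block $z_j$ of the variable must be correlated with $\theta_j$. An undiscovered direction $\theta_j$, $j\ge1$, appears only in the gradient with respect to one shared block $w$, called the *register*.

The blocks are grouped into stages. Each stage starts with a *long* block, which has to travel a distance of order $n$. Over this distance, a smooth component can build up noise of size $n$ in the register. We call this noise the *mask*. The stage continues with $n$ *short* blocks, whose directions are all hidden by the same mask.

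Two nearby calls to one component can cancel its mask. Without such a pair, each direction costs about $n^2$ calls. A stage therefore takes either $b$ slots or about $n^3$ calls, while it lowers the objective by only $O(n)$.

### B. Construction

Fix integers $n,P,M\ge1$ and reals $q\ge1$, $\beta\ge0$. Let $J=P(n+1)-1$. The variable is $z=(z_0,\dots,z_J,w)$, with every block in $\mathbb R^m$. Stage $p\in\{0,\dots,P-1\}$ consists of the long block $p(n+1)$ and the next $n$ short blocks. Put $\ell_j=n$ for long blocks and $\ell_j=1$ for short blocks.

Let $\Xi\in\mathbb R^{m\times\nu}$ have independent $\mathcal N(0,1/m)$ entries. Its columns are named

$$\theta_j\ (0\le j\le J),\qquad h_{j,k}\ (1\le j\le J),\qquad g_{p,k}\ (0\le p<P),\qquad u_k,$$

where $k\in[M]$. We call $\Xi$ *regular* if $0.99\|y\|\le\|\Xi y\|\le1.01\|y\|$ for all $y\in\mathbb R^\nu$.

Fix a non-decreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies strictly between these values on $(0,1)$. Define

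$$\pi(y)=\chi(21-\|y\|)\,y,\qquad \Gamma(s_1,\dots,s_i)=\chi\Big(1-\sum_{l=1}^i(1-\chi(s_l))^2\Big).$$

The gate $\Gamma$ vanishes if some $s_l\le0$, and equals $1$ if all $s_l\ge1$.

The *score* of block $j$ is

$$a_j=\langle\theta_j,z_j\rangle-\tfrac1{10}\sqrt{1+\|z_j\|^2}.$$

A point *touches* block $j$ if $a_j>0$. Write $A_p=a_{p(n+1)}$ for $p<P$, and $A_P=0$. Define the weights

$$\omega_j=\Gamma\big((a_i-3\ell_i)_{i<j}\big)\,\chi(2-a_j),\qquad \mu_p=\Gamma\big((A_i/n-2)_{i\le p}\big)\,\chi(2-A_{p+1}/n),$$

for $1\le j\le J$ and $0\le p<P$. If $\omega_j>0$, then $a_j<2$ and $a_i>3\ell_i$ for all $i<j$. Hence at most one $\omega_j$ is nonzero at any point. Similarly, at most one $\mu_p$ is nonzero.

The following function pulls the register toward the current direction and pulls the current block toward the register:

$$H(z)=\sum_{j=1}^J\omega_j\,\big\langle\pi(w),\,10^3\theta_j+\pi(z_j)\big\rangle.$$

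The Appendix shows that $\|\nabla H\|\le C_0$ for regular $\Xi$, with a universal $C_0\ge2$. Set

$$V(y)=10C_0\int_0^{\|y\|}\chi(s-10)\,ds,\qquad R_j(a)=20C_0\int_0^a\chi(s)\chi(3\ell_j+2-s)\,ds.$$

The common function and the $M$ components are

$$F(z)=V(w)+\sum_{j=0}^J\big[V(z_j)-R_j(a_j)\big]-\langle\theta_0,z_0\rangle-H(z),$$

$$F_k(z)=F(z)+q\sum_{j=1}^J\omega_j\langle\pi(w),h_{j,k}\rangle+n^2\sum_{p=0}^{P-1}\mu_p\langle\pi(w/n),g_{p,k}\rangle+\beta\langle u_k-\bar u,z_0\rangle.\tag{3}$$

A bar denotes the average over $k\in[M]$. The objective is $\bar F$, and the second sum in (3) is the mask. We take $\beta=0$ except in Section VI.

## IV. Analysis: The Lower Bound

We first record the regularity of the instance. The proof is in the Appendix.

**Lemma IV.1 (Regularity).** Let $\Xi$ be regular and $q,n\le c\sqrt M$. Then:

1. Each $F_k$ is $Cq$-smooth.
2. $\bar F(0)-\inf\bar F\le CnP$ and $\|\nabla\bar F-\nabla F\|\le1/8$.
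3. If $\beta=0$, then $\|\nabla F_k-\nabla\bar F\|\le C(q+n)$ and $\|\nabla F_k\|\le C(\sqrt{nP}+q+n)$.

Next, we show that no block can be skipped.

**Lemma IV.2 (Large Gradient).** If $\Xi$ is regular and $\|\nabla F(z)\|\le1/4$, then $z$ touches every block.

*Proof.* Write $\hat z_j=z_j/\sqrt{1+\|z_j\|^2}$. Then $\nabla a_j=\theta_j-\hat z_j/10$ has norm at least $0.89$. If $a_j\in[1,3\ell_j+1]$, then $R_j'(a_j)=20C_0$, and

$$\|\nabla_{z_j}F\|\ge17.8C_0-10C_0-C_0-1.01>1.$$

Thus each score is either below $1$ or above $3\ell_j+1$. Suppose that some score is below $1$, and let $j$ be the first such index. Near $z$, all the weights $\omega_i$ with $i\ne j$ vanish, and $\omega_j=1$ if $j\ge1$.

Let $j\ge1$. Then $\|w\|<11$, since otherwise $\|\nabla_wF\|\ge9C_0$. Hence $\pi$ is the identity near $w$, and

$$\|\nabla V(w)-10^3\theta_j\|\le\|\pi(z_j)\|+1/4\le22.$$

In particular, $\nabla V(w)$ is a nonzero, positive multiple of $w$. It follows that

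$$\|w\|>10,\qquad \langle w,\theta_j\rangle\ge0.9\|w\|.\tag{4}$$

For every $j\ge0$, we have

$$-\nabla_{z_j}F=R_j'(a_j)\nabla a_j-\nabla V(z_j)+y,$$

where $y=\theta_0$ if $j=0$, and $y=\nabla_{z_j}H$ otherwise. We take the inner product with $\tau=\theta_j-\hat z_j/2$, which has norm at most $1.51$.

The first term contributes a nonnegative amount, since $\langle\nabla a_j,\tau\rangle\ge\|\theta_j\|^2-0.6\|\theta_j\|>0$.

The second term vanishes if $\|z_j\|\le10$. Otherwise, $a_j<1$ gives $\langle\theta_j,z_j\rangle\le0.201\|z_j\|$, while $\|\hat z_j\|\ge0.995$. The contribution is then at least $\|\nabla V(z_j)\|/4$.

If $\|z_j\|\ge11$, the total is at least $2.5C_0-1.51C_0>1$. If $\|z_j\|<11$, then $y=\theta_0$ or $y=w$, and $\langle y,\tau\rangle\ge0.48$, using (4) in the second case. In all cases $\|\nabla F\|\ge0.48/1.51>1/4$, which is a contradiction. ∎

We now give the algorithm an oracle that reveals more information. For a column $v$ of $\Xi$, let $\mathbf e(v)\in\mathbb R^\nu$ be the corresponding standard basis vector. On a call to component $k$ at $z$, the oracle first reveals $\Xi^\top y$ for every block $y$ of $z$. These numbers determine all scores and weights. It then reveals the following vectors:

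- **(E1)** $\theta_j$, for every touched block $j$.
- **(E2)** $-\theta_0+\beta(u_k-\bar u)$.
- **(E3)** $\chi(21-\|w\|)\sum_j\omega_j\,(qh_{j,k}-10^3\theta_j)+n\,\chi(21-\|w\|/n)\sum_p\mu_p\,g_{p,k}$.

This information determines $F_k(z)$ and $\nabla F_k(z)$. Indeed, the partial derivatives of the weights and of $R_j$ with respect to $a_j$ vanish when $a_j\le0$. All remaining terms in the gradient are known multiples of the blocks of $z$.

Each vector in (E1)–(E3) equals $\Xi\gamma$ for a known *coefficient vector* $\gamma\in\mathbb R^\nu$. We treat the output as one final call, made after the last slot.

**Lemma IV.3 (Hidden Directions).** Fix a deterministic algorithm that makes at most $Q$ calls. For sufficiently large $m$, the following event has probability at least $9/10$. The matrix $\Xi$ is regular, and a call does not touch block $j$ whenever there is a $\psi$ with $\|\psi\|\le1/12$ such that $\mathbf e(\theta_j)+\psi$ is orthogonal to the coefficient vectors of all earlier calls.

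*Proof.* Apply Gram–Schmidt to all submitted blocks, in order. This gives orthonormal vectors $v_1,v_2,\dots$, at most $(Q+1)(J+2)$ in number. Let $\Pi_i$ project onto the span of the coefficient vectors revealed before the call that produces $v_i$.

Everything revealed before $\Xi^\top v_i$ consists of adaptively chosen linear measurements $v^\top\Xi\gamma$, where either $v\in\operatorname{span}\{v_1,\dots,v_{i-1}\}$ or $\Pi_i\gamma=\gamma$. These measurements are orthogonal to the measurements $v_i^\top\Xi\gamma$ with $\Pi_i\gamma=0$. Orthogonal measurements of an isotropic Gaussian are independent. By induction over the measurements, the conditional law of $(I-\Pi_i)\Xi^\top v_i$ is therefore $\mathcal N(0,(I-\Pi_i)/m)$. Thus

$$\mathbb E\sum_i\|(I-\Pi_i)\Xi^\top v_i\|^2\le(Q+1)(J+2)\nu/m.$$

For large $m$, with probability at least $9/10$, this sum is at most $10^{-4}$ and $\Xi$ is regular.

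Consider a call, and let $\Pi$ project onto the span of all earlier coefficient vectors. Expanding $z_j$ in the $v_i$ and applying Cauchy–Schwarz gives $\|(I-\Pi)\Xi^\top z_j\|\le0.01\|z_j\|$. The hypothesis gives $\|\Pi\mathbf e(\theta_j)\|=\|\Pi\psi\|\le1/12$. Hence

$$\langle\theta_j,z_j\rangle\le(1.01/12+0.01)\|z_j\|\le\|z_j\|/10,$$

so $a_j<0$. ∎

A call *displays* block $j\ge1$ if $\omega_j>0$ and $\|w\|<21$. A call displays at most one block, and it touches all the blocks before that one. Let $\mathcal I_j$ be the set of calls that display $j$ before $j$ is first touched. These sets are disjoint. Put $c_1=(12\cdot10^3)^{-2}$.

**Lemma IV.4 (Cost of a Block).** Suppose that the event of Lemma IV.3 holds and that the output touches every block.

1. $|\mathcal I_j|>c_1q^2$ for all $j\ge1$. In particular, the blocks are first touched in strictly increasing order.
2. Let $t_p$ and $t_p'$ be the times at which the first and last blocks of stage $p$ are first touched. If the calls in $[t_p,t_p')$ go to distinct components, then there are more than $c_1n^3$ of them.

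*Proof.* Before block $j\ge1$ is first touched, $\mathbf e(\theta_j)$ occurs only in the vectors (E3) of the calls in $\mathcal I_j$.

For the first claim, take

$$\psi=\frac{10^3}{q}\sum_k\mathbf e(h_{j,k}),$$

where $k$ ranges over the distinct components called in $\mathcal I_j$. Then $\mathbf e(\theta_j)+\psi$ is orthogonal to every coefficient vector revealed before the first touch of $j$. Lemma IV.3 forces $\|\psi\|>1/12$, which gives the bound. A call in the nonempty set $\mathcal I_j$ touches all earlier blocks, which gives the ordering.

For the second claim, let $j$ be a short block of stage $p$. The calls in $\mathcal I_j$ lie in $[t_p,t_p')$. In each of them, $A_i>3n$ for $i\le p$. Also $A_{p+1}\le0$, because no block after $j$ has been touched. Hence $\mu_p=1$.

Consider such a call, made to component $k$. Let $\alpha$ and $\alpha'$ be the coefficients of $\theta_j$ and $g_{p,k}$ in (E3). Since $\chi$ is non-decreasing, we have $\alpha'>0$ and $|\alpha|/\alpha'\le10^3/n$.

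The vector $\mathbf e(g_{p,k})$ occurs in no other call before $t_p'$. It cannot occur before $t_p$, when $\mu_p=0$, and component $k$ is called only once in $[t_p,t_p')$. Take

$$\psi=-\sum_{\text{calls in }\mathcal I_j}\frac{\alpha}{\alpha'}\,\mathbf e(g_{p,k}).$$

Again, $\mathbf e(\theta_j)+\psi$ is orthogonal to all coefficient vectors revealed before the first touch of $j$. Therefore

$$12^{-2}<\|\psi\|^2\le10^6|\mathcal I_j|/n^2.$$

Summing over the $n$ short blocks proves the claim. ∎

We can now state the main result.

**Theorem IV.5.** Under Assumptions 1 and 2, let $N,Z\ge C$ and $b\in[K]$. For both the general class and identical data,

$$Q^*(b)\ge cN\Big(\min\{Z,N\}+\min\{b^{1/3},Z,N\}^2\Big).\tag{5}$$

In particular, if $N\ge Z$, then $Q^*(b)=\Omega\big(N\min\{Z^2,Z+b^{2/3}\}\big)$.

*Proof.* We use the sample functions $16\epsilon\lambda F_k(x/\lambda)$, with $\beta=0$ and $\lambda=C\epsilon q/L$ for a sufficiently large $C$. There are two ways to assign them.

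- *Heterogeneous, noiseless WNs.* Take $M=K$, and give component $k$ to WN $k$. Here we use $Z=\min\{G/\epsilon,\sqrt K\}$.
- *Identical data.* Let every sample be a uniformly random component, with $M$ arbitrarily large. Here we use $Z=\sigma/\epsilon$.

The right side of (5) is non-decreasing in $Z$, so these two cases suffice.

By Lemma IV.1, a regular $\Xi$ gives an instance of the class provided that

$$q,n\le c_2Z,\qquad qnP\le c_2N,\tag{6}$$

for a small enough $c_2$. Indeed, the smoothness constant is $O(\epsilon q/\lambda)$ and the initial gap is $O(\epsilon^2qnP/L)$. The deviations from the mean gradient are $O(\epsilon(q+n))$. The gradient bound follows from $\epsilon Z\le G$ and $\epsilon\sqrt N\le G$.

Consider an algorithm with $Q$ slots. Condition on its random seed and on the sample indices, which are independent of $\Xi$. For identical data, take $M\ge10Q^2$, so that all fresh samples are distinct with probability at least $9/10$. Thus, with probability at least $4/5$, the event of Lemma IV.3 holds and any $b$ consecutive slots contain calls to distinct components.

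Suppose that, on this event, the output touches every block. The first part of Lemma IV.4 gives $Q\ge c_1Pq^2$. The second part shows that each stage has either $t_p'-t_p>b$ or $t_p'-t_p>c_1n^3$. These intervals are disjoint, so

$$Q\ge\max\big\{c_1Pq^2,\ P\min\{b,c_1n^3\}\big\}.\tag{7}$$

If (7) fails, then the output misses a block with probability at least $4/5$. By Lemmas IV.1 and IV.2, its scaled gradient then has norm greater than $2\epsilon$. Averaging over $\Xi$ yields a fixed regular instance with $\mathbb E\|\nabla f(x_a)\|>\epsilon$. Hence (7) is necessary.

It remains to choose parameters satisfying (6). The choice

$$n=1,\qquad q=c_2\min\{Z,N\},\qquad P=\lfloor c_2N/q\rfloor$$

gives the first term in (5). The choice

$$q=1,\qquad n=\big\lfloor\min\{b^{1/3},c_2Z,c_2N\}\big\rfloor,\qquad P=\lfloor c_2N/n\rfloor$$

gives the second. ∎

## V. A Matching Algorithm

### A. Algorithm

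A *batch* of size $B\le K$ consists of a uniformly random set of $B$ WNs, with one fresh sample each. If $B>K$, every WN contributes $\lceil B/K\rceil$ fresh samples. Evaluating a batch at one or two points takes $O(B+b)$ slots, including the necessary waiting.

Suppose that the vectors being averaged have norm at most $\rho$. Then the batch mean is unbiased and has mean squared error at most $\rho^2/B$, because sampling without replacement does not increase the variance.

Set $\eta=\epsilon/(2L)$ and $S=\lceil8N\rceil$. All our algorithms start at $x_0=0$ and take the steps

$$x_{t+1}=x_t-\eta\,d_t/\|d_t\|,\tag{8}$$

with no movement if $d_t=0$. They return a uniformly random iterate among $x_0,\dots,x_{S-1}$.

Define

$$r=\max\Big\{1,\Big\lfloor\tfrac18\min\{b^{1/3},Z,K^{1/4}\}\Big\rfloor\Big\},\qquad W=\lceil Z/r\rceil.$$

For identical data, omit $K^{1/4}$ from the minimum.

**Algorithm 1 (Variance reduction with prefetched gradients).** For $l=0,1,\dots$, until $S$ steps have been taken:

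1. Set $y_l=x_{lr}$. If $W$ divides $l$, let $v_l$ be the mean gradient at $y_l$ over a batch of size $\lceil256Z^2\rceil$. Otherwise, let $v_l$ be $v_{l-1}$ plus the mean of $\nabla f^{(k)}(y_l;\xi)-\nabla f^{(k)}(y_{l-1};\xi)$ over a batch of size $64Wr^2$. Then idle for $b$ slots.
2. Draw disjoint, uniformly random groups $\mathcal B_1,\dots,\mathcal B_{r-1}$ of $64r^2$ WNs each. Every selected WN evaluates a fresh sample at $y_l$. Then idle for $b$ slots.
3. For $i=0,\dots,r-1$, put $t=lr+i$ and take the step (8). Use $d_t=v_l$ if $i=0$. Otherwise, call the WNs in $\mathcal B_i$ on their stored samples, and use
$$d_t=v_l+\frac1{|\mathcal B_i|}\sum_{k\in\mathcal B_i}\big[\nabla f^{(k)}(x_t;\xi_k)-\nabla f^{(k)}(y_l;\xi_k)\big].$$
4. Idle for $b$ slots.

If $r\ge2$, Step 2 selects at most $64r^3\le K/8$ WNs, so the algorithm is well defined.

### B. Analysis

**Lemma V.1 (Descent Lemma).** If $\mathbb E\|d_t-\nabla f(x_t)\|\le\epsilon/4$ for all $t<S$, then the output is $\epsilon$-stationary.

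*Proof.* Smoothness gives

$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|d_t-\nabla f(x_t)\|+L\eta^2/2.$$

Summing over $t$ yields $\mathbb E\|\nabla f(x_a)\|\le\Delta/(\eta S)+\epsilon/2+L\eta/2\le\epsilon$. ∎

**Theorem V.2.** Under Assumptions 1 and 2, let $N\ge Z\ge1$ and $b\in[K]$. Then

$$Q^*(b)=O\big(N(Z+b^{2/3}+b/Z+bK^{-1/4})\big),\tag{9}$$

and the last term can be omitted for identical data. If $b\le K^{3/4}$ or the data are identical, then

$$Q^*(b)=O\big(N\min\{Z^2,Z+b^{2/3}\}\big).\tag{10}$$

*Proof.* We bound four contributions to the expected error of $d_t$.

*Reset.* When $W$ divides $l$, the mean squared error of $v_l$ is at most $\epsilon^2/256$. If $Z\ge G/\epsilon$, this follows from the gradient bound. Otherwise, either the batch uses all WNs equally or the data are identical, and it follows from $Z\ge\sigma/\epsilon$.

*Updates of $v_l$.* Each gradient difference has norm at most $Lr\eta=r\epsilon/2$. The errors are martingale differences. Their total variance between resets is at most

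$$W\cdot\frac{(r\epsilon/2)^2}{64Wr^2}=\frac{\epsilon^2}{256}.$$

*Sampling in Step 3.* The point $x_t$ depends on $\mathcal B_1,\dots,\mathcal B_{i-1}$, but not on the later groups or their replies. Conditionally on the earlier groups and their samples, $\mathcal B_i$ is a batch from the remaining WNs. Its mean squared error about their mean is at most $\epsilon^2/256$.

*Bias in Step 3.* At most $64r^3$ WNs have been removed. The mean difference over the remaining WNs is therefore within

$$2\cdot\frac{64r^3}{K}\cdot\frac{r\epsilon}{2}\le\frac{\epsilon}{64}$$

of the mean over all WNs. For identical data this bias is zero. If $r=1$, the last two contributions are absent.

The total expected error is at most $3\epsilon/16+\epsilon/64<\epsilon/4$, so Lemma V.1 applies.

There are $O(N/Z)$ resets, each with $O(Z^2)$ calls. There are $O(N/r)$ values of $l$, each taking a further $O(Wr^2+r^3+b)=O(Zr+b)$ slots. This proves (9).

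For (10), note that $b\le K^{3/4}$ implies $bK^{-1/4}\le b^{2/3}$. Hence (9) suffices when $b\le(64Z)^3$.

Suppose that $b>(64Z)^3$. We let $d_t$ be the mean of $\lceil256Z^2\rceil$ fresh gradients at $x_t$, obtained without idling. For identical data, call the WNs cyclically. Otherwise, choose the batch uniformly among the WNs not called in the last $b$ slots. There are enough such WNs, since $K\ge b^{4/3}\ge64b$.

In the latter case $Z<\sqrt K$, so $G\le\epsilon Z$. The bias is at most $2Gb/K\le\epsilon/32$. In both cases the sampling error is at most $\epsilon/16$, and the total cost is $O(NZ^2)$. ∎

Combining Theorems IV.5 and V.2 with (2) gives the following.

**Corollary 1.** Under Assumptions 1 and 2, let $N\ge Z\ge C$.

1. If $b\le K^{3/4}$ or the data are identical, then
$$Q^*(b)\asymp N\min\{Z^2,Z+b^{2/3}\}.$$
2. Suppose that $K\ge Z^2$ or that the data are identical. As $Z\to\infty$, we have $Q^*(b)=O(NZ)$ if and only if $b=O(Z^{3/2})$. For finite sums, this threshold is $K^{3/4}$.
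3. For identical data,
$$T^*\asymp1+\frac{L\Delta}{K\epsilon^2}\min\Big\{\frac{\sigma^2}{\epsilon^2},\ \frac\sigma\epsilon+K^{2/3}\Big\}.$$
4. For finite sums, $cNK^{-1/3}\le T^*\le CNK^{-1/4}$.

**Remark 1.** Part 3 shows how far the linear speedup of [1] can be extended by methods that use passes. Its range grows from $K\lesssim\epsilon^{-1}$ to $K\lesssim\epsilon^{-3/2}$. Beyond that, the number of passes decreases only as $K^{-1/3}$, until the total cost reaches that of SGD.

**Remark 2.** Part 4 says that reading every component once per pass requires $\Omega(K^{2/3}\epsilon^{-2})$ gradients in total. This holds for any adaptive order and any amount of memory. Unrestricted methods need only $O(\sqrt K\epsilon^{-2})$.

## VI. A Constant Number of Calls per Worker

We now remove the rest period and instead bound the total number of calls to each WN. As in the analysis of D-STORM, there is no bound on gradients or heterogeneity.

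We call a finite sum *$\Lambda$-balanced* if the following holds for a uniformly random set $\mathcal S\subset[K]$ of any fixed size: the smoothness constant of $\sum_{k\in\mathcal S}(f^{(k)}-f)$ has expectation at most $\Lambda L\sqrt K$. This is a uniform convergence condition, in the spirit of the analysis of sampling without replacement in [18].

**Theorem VI.1.** Consider finite sums under Assumption 1, with $K,N\ge C$.

1. With one call per WN, no algorithm reaches an $\epsilon$-stationary point. With two calls per WN, $K=\Omega(N^3)$ is necessary. Both statements hold even for $\Lambda$-balanced instances, with a universal $\Lambda$.
2. Two calls per WN suffice if $K\ge CN^4$. For $\Lambda$-balanced instances, they suffice if $K\ge C(N^3+\Lambda^2N^2)$.
3. For every integer $v\ge1$, $2v+1$ calls per WN suffice if $K\ge CvN^{2+1/(2^v-1)}$.

*Proof of 1.* Use the heterogeneous instance with

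$$M=K,\qquad P=q=1,\qquad \beta=12K,\qquad n=\lfloor c_2\min\{N,\sqrt K\}\rfloor.$$

The linear terms in (3) change neither the objective nor the smoothness. The Appendix verifies the balance condition.

Work on the event of Lemma IV.3. Suppose that block $0$ is untouched and that some WN $k^*$ has not yet been called. Take

$$\psi=\frac1\beta\Big(\sum_{k\ne k^*}\mathbf e(u_k)-(K-1)\,\mathbf e(u_{k^*})\Big).$$

Its entries sum to zero, so $\mathbf e(\theta_0)+\psi$ is orthogonal to the coefficient vector (E2) of every other WN. It is also orthogonal to those of (E1) and (E3). Moreover, $\|\psi\|=\sqrt{K(K-1)}/\beta<1/12$.

Thus block $0$ is first touched only after every WN has been called. With a budget of one call, block $1$ is never displayed, so the output cannot touch it.

With a budget of two calls, all calls from time $t_0$ onward go to distinct WNs. By Lemma IV.4, the output can touch every block only if $K>c_1n^3$. For large $K$, this forces $K=\Omega(N^3)$. The scaling and averaging argument of Theorem IV.5 completes the proof.

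*Proof of 2.* Call every WN at $0$. This gives $\nabla f(0)$ and all the stored gradients. Run Step 3 of Algorithm 1 with $r=S$, $y_0=0$ and $v_0=\nabla f(0)$, using disjoint random groups of size $64S^2$. If $K\ge128S^3$, at most half of the WNs are used.

The sampling error is at most $\epsilon/16$. The bias is at most $64S^4\epsilon/K$ in general.

For a balanced instance, let $\mathcal S$ be the union of the earlier groups. It is a uniformly random set of fixed size. The norm of the bias is at most $2S\eta/K$ times the smoothness constant of $\sum_{k\in\mathcal S}(f^{(k)}-f)$. Its expectation is therefore at most $\Lambda S\epsilon/\sqrt K$. Lemma V.1 applies in both cases.

*Proof of 3.* Call every WN at $0$ and set $d_0=\nabla f(0)$. Define

$$\kappa=16vS^2/K,\qquad \phi_i=\kappa^{2^i-1},\qquad p_i=\kappa\phi_i/S.$$

The hypothesis ensures that $\kappa<1$ and $\phi_v\le1/(4S)$.

The *level* of a WN is the number of times it has been selected so far. After each step, select every WN of level $i<v$ independently with probability $p_i$. For each selected WN, add

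$$\frac{\nabla f^{(k)}(x_{t+1})-\nabla f^{(k)}(x_t)}{Kp_i}$$

to $d_t$, to obtain $d_{t+1}$. Each WN receives at most $2v+1$ calls.

A given WN ever reaches level $i$ with probability at most $\prod_{l<i}Sp_l=\phi_i$. The martingale part of the error therefore has variance at most

$$S\cdot\frac{\epsilon^2}{4K}\sum_{i<v}\frac{\phi_i}{p_i}=\frac{\epsilon^2}{64}.$$

The omitted WNs of level $v$ contribute an expected error of at most $S\phi_v\epsilon/2\le\epsilon/8$. Lemma V.1 completes the proof. ∎

**Remark 3.** Take $L\Delta=1$. With two calls per WN, the accuracy is at best of order $K^{-1/6}$, and this is tight on balanced instances. Five calls achieve $O(K^{-3/14})$ on all instances. With $O(\log\log N)$ calls per WN, $O(N^2\log\log N)$ WNs suffice. This is optimal up to powers of $\log\log N$, by (5) with $b=1$.

## VII. Conclusion

We determined the cost of resting workers for identical data and, for general data, for rest periods up to $K^{3/4}$. Variance reduction keeps its optimal complexity while the rest period is at most of order $Z^{3/2}$, in the regimes of Corollary 1. For pass-based methods with identical data, linear speedup ends at $K\asymp(\sigma/\epsilon)^{3/2}$.

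The two remaining gaps have the same source. A WN that has influenced the iterate may be unavailable afterward, so the available WNs can give a biased gradient. It is open whether this bias can be removed for arbitrary heterogeneous data.

## Appendix: Proof of Lemma IV.1

*Elementary bounds.* The map $\pi$ and its first two derivatives are bounded independently of $m$. The first two derivatives of $V$ and $R_j$ are also bounded. For regular $\Xi$,

$$\|\nabla a_j\|\le2,\qquad \|\nabla^2a_j\|\le\frac1{10\sqrt{1+\|z_j\|^2}}\le\frac1{\max\{1,a_j\}}.\tag{11}$$

Write $\Gamma=\chi(1-s)$, where $s=\sum_l(1-\chi(s_l))^2$. The derivatives of $\Gamma$ vanish unless $s\le1$. On that set, $\|\nabla s\|\le2\|\chi'\|_\infty$, and $\nabla^2s$ is diagonal with bounded entries. Thus the gradient and Hessian of $\Gamma$ are bounded independently of the number of arguments.

Different scores depend on different blocks. The chain rule and (11) therefore give $\|\nabla\omega_j\|+\|\nabla^2\omega_j\|\le C$.

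The partial derivative of $\mu_p$ with respect to $A_i$ vanishes unless $A_i\ge n$. There, (11) gives $\|\nabla^2(A_i/n)\|\le n^{-2}$. Hence $\|\nabla\mu_p\|\le C/n$ and $\|\nabla^2\mu_p\|\le C/n^2$.

*The weighted sums.* Where a weight vanishes, all its derivatives vanish, because $\chi$ is flat at its zeros. Thus, at any point, at most one term contributes to $H$, to each sum in (3), and to their derivatives. In particular, $H$, $\nabla H$ and $\nabla^2H$ are universally bounded. This defines $C_0$, without reference to $V$ or $R_j$.

Let $\Phi(h,g)$ denote the two sums in (3) together, with general vectors $h_j,g_p$ of norm at most $\rho$. It is linear in $(h,g)$, and

$$|\Phi|\le C(q+n^2)\rho,\qquad \|\nabla\Phi\|\le C(q+n)\rho,\qquad \|\nabla^2\Phi\|\le Cq\rho.\tag{12}$$

*The three claims.* The remaining terms of $F$ are separable across blocks. Hence $\|\nabla^2F\|\le C$ and $\|\nabla F\|\le C\sqrt{nP}$. Applying (12) with $\rho\le2.02$ proves claims 1 and 3.

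Regularity gives $\|\bar h_j\|,\|\bar g_p\|\le1.01/\sqrt M$. For $q,n\le c\sqrt M$, it follows from (12) that $\|\nabla\bar F-\nabla F\|\le1/8$ and $|\bar F-F|\le Cn$. Finally,

$$\bar F(0)=0,\qquad 0\le R_j\le100C_0\ell_j,\qquad \sum_j\ell_j=2nP,\qquad V(z_0)-\langle\theta_0,z_0\rangle\ge-12.$$

Together with $V\ge0$ and the bound on $H$, these prove claim 2. ∎

*Balance.* Let $M=K$ and $\mathcal S\subset[K]$. Regularity bounds the norms of $\sum_{k\in\mathcal S}(h_{j,k}-\bar h_j)$ and $\sum_{k\in\mathcal S}(g_{p,k}-\bar g_p)$ by $1.01\sqrt K$. By (12), the function $\sum_{k\in\mathcal S}(F_k-\bar F)$ is $Cq\sqrt K$-smooth. After scaling, the instance is $\Lambda$-balanced with a universal $\Lambda$.
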